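\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\dw}{d^{\mathsf{w}}}
\newcommand{\model}{\widetilde{\pi}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{On the Accuracy Required of Human Models:\\ Exact Exponents and the Unique Robustness of Boltzmann Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

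\begin{abstract}
An agent that learns rewards from people needs a model of how people act, and that model will be somewhat wrong. Hong, Bhatia and Dragan asked how accurate it has to be, and gave an answer under strong log-concavity and identifiability. We answer the question without these assumptions, for a class of noisy-rational models that includes the logit, probit and other dynamic random-utility models. If the model has average KL error $\eps$, the regret that can be guaranteed across MDPs with bounded rewards decays as a power of $\eps$. We determine the best exponent exactly, for every model in the class, every discount factor $\gamma$ and every number of actions $A$. Maximum likelihood attains it. The exponent depends strongly on the model. Divided by $1-\gamma$, it converges to $1/I$ as $\gamma\to1$, where $I$ is computed from one-shot choices. We prove that $I\ge\log A$, with equality \emph{only} for Boltzmann rationality. Over long horizons, Boltzmann rationality is therefore the unique model in the class that best tolerates its own misspecification. Gaussian choice noise lowers the exponent to order $(1-\gamma)^2$, and heavy-tailed noise admits no finite guarantee unless rewards are bounded.
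\end{abstract}

\section{Introduction}
One reason to learn a reward, as opposed to copying a demonstrator, is that an agent which knows what a person wants can pursue it better than the person does. To separate what people want from the noise in what they do, the agent needs a human model. The usual choice is Boltzmann rationality, in its maximum causal entropy form \citep{ziebart}. Economists and psychologists use many others, such as the probit model. None of them is exact.

\citet{hong} asked how much this matters. They showed that with continuous actions, an arbitrarily small model error can ruin inference. They also showed that the squared error in the reward parameters is at most linear in the KL error of the model, provided that the reward is identifiable and the policies are strongly log-concave in the parameters. They left open how to weaken these assumptions and how to move beyond parameter distance. Their constant depends on the environment, and can be arbitrarily large. Two questions therefore remain. \emph{What does a given level of model accuracy guarantee, whatever the environment? And do some human models need to be more accurate than others?}

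We answer both, measuring the regret of the agent that acts on its inference. Each human model has a \emph{sensitivity exponent} $\alpha^*\in(0,1/2]$, given by a variational problem for a concave function of one variable. Our first result is negative: no algorithm can guarantee regret $O(\eps^\alpha)$ from model error $\eps$ for any $\alpha>\alpha^*$ (Theorem~\ref{thm:lower}). Our second result matches it: every $\alpha<\alpha^*$ is attained, with a constant that does not depend on the number of states, the dynamics or the reward class (Theorem~\ref{thm:upper}). No identifiability, coverage or log-concavity in the parameters is needed.

Knowing the exponent lets us compare models. Boltzmann rationality has the largest exponent at every discount factor, and every other model in our class is strictly worse once the horizon is long enough (Theorem~\ref{thm:unique}). The differences are large. Asymptotically, each halving of the regret costs $1/\alpha^*$ halvings of the model error. With two actions and $\gamma=0.999$, this number is about $694$ for the Boltzmann model and more than $32{,}000$ for the probit model, although the two are often treated as interchangeable. Better human models thus do yield better guarantees, but slowly, and at a rate that depends on the tails of the choice noise.

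\section{Related Work}
Apart from \citet{hong}, the closest work is by \citet{skalse23,skalse24}, who characterize the misspecifications that standard models tolerate. They show that no continuous model is robust to small policy perturbations when rewards are compared after normalizing their scale. We keep the scale and measure regret, so confusing two nearly flat rewards costs little, and a rate exists. \citet{armstrong} show that inference is impossible without assumptions on the human. \citet{viano} and \citet{chan} study particular mismatches and biases. In econometrics, \citet{christensen} bound counterfactuals in a given structural model when the shock distribution is uncertain.

A second line of work gives statistical rates for entropy-regularized inverse reinforcement learning. \citet{sk24} obtain transfer guarantees under state coverage. \citet{sk26} allow misspecification and drop uniform coverage. They control the trajectory KL divergence and the parameter error in a Hessian norm. These quantities describe the noisy policy, and converting them to the regret of an optimal planner brings back a condition number that depends on the environment. Our bounds are uniform over environments and apply beyond entropy regularization. The Boltzmann rule has classical characterizations through choice axioms \citep{luce,yellott} and worst-case prediction loss \citep{ziebart}. To our knowledge, its characterization through the robustness of reward inference is new.

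We use several known ideas. The model class comes from dynamic discrete choice \citep{rust} and regularized MDPs \citep{geist}. Reading costs off choice probabilities is the inversion of \citet{hotz} and \citet{arcidiacono}. Planning against the worst plausible reward follows \citet{syed}, and comparing a pessimistic planner with one well-covered policy is standard in offline reinforcement learning \citep{rashidinejad}. The equivalence between an inequality for all processes and the existence of a concave potential is the method of \citet{burkholder}; our moment bound is a discounted, nonlinear relative of the John--Nirenberg inequality as treated by \citet{slavin}.

\section{Problem Setup}
\noindent\textbf{Environments and rewards.}
We consider finite MDPs with $A\ge2$ actions, known transitions $P$, a known initial distribution and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The true reward $r_{\theta^*}$ belongs to a known, arbitrary class $\{r_\theta:\theta\in\Theta\}$ with $|r_\theta(s,a)|\le R$. We allow $R=\infty$, meaning that no bound is imposed. The regret $\Reg_\theta(\pi)$ is the optimal expected discounted return under $r_\theta$ minus that of $\pi$.

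\para{Human models.}
A model is specified by a function $\Gamma:\R^A\to\R$, through
\begin{equation}\label{eq:bellman}
Q_\theta=r_\theta+\gamma PV_\theta,\qquad V_\theta(s)=\Gamma(Q_\theta(s,\cdot)),\qquad \model_\theta(\cdot\mid s)=\nabla\Gamma(Q_\theta(s,\cdot)).
\end{equation}
For $Q\in\R^A$, define the \emph{cost}, \emph{surprise} and \emph{deficit} of the first action by
\[
c(Q)=\Gamma(Q)-Q_1,\qquad \ell(Q)=-\log\partial_1\Gamma(Q),\qquad \Delta(Q)=\max_aQ_a-Q_1 .
\]
Throughout, a model is any $\Gamma$ with the following properties.

\begin{assumption}\label{ass}
(i) $\Gamma$ is $C^2$, is invariant under permutations of the actions, and satisfies $\Gamma(Q+t\one)=\Gamma(Q)+t$. (ii) $\partial_a\Gamma>0$, and $\partial_a\partial_b\Gamma<0$ for $a\ne b$. (iii) $\inf_Qc(Q)=0$, and $\ell(Q)\to0$ as $c(Q)\to0$.
\end{assumption}

In words, every action has positive probability, improving an action makes the others less likely, and an overwhelmingly better action is almost always taken. The main examples are the \emph{random-utility models} $\Gamma(Q)=\E\max_a(Q_a+\xi_a)$, where the shocks $\xi_a$ are i.i.d.\ with mean zero and a bounded, continuous, positive density. Gumbel shocks give the \emph{Boltzmann models} $\Gamma(Q)=\beta^{-1}\log\sum_ae^{\beta Q_a}$ with $\beta>0$. Gaussian shocks give the \emph{probit model}. We write
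\[
h=\Gamma(0),\qquad L=hH,\qquad \Lambda(z)=\ell(-ze_1),
\]
so that $\Lambda(z)$ is the surprise of an action that trails all others by $z$.

\para{Regret as excess cost.}
Let $c_\theta(s,a)=V_\theta(s)-Q_\theta(s,a)$ and $W_\theta(\pi)=\E_\pi\sum_t\gamma^tc_\theta(s_t,a_t)$. By \eqref{eq:bellman}, $r_\theta$ and $-c_\theta$ differ by potential shaping \citep{ng}, so
\begin{equation}\label{eq:shaping}
\Reg_\theta(\pi)=W_\theta(\pi)-\min_{\pi'}W_\theta(\pi').
\end{equation}
Costs are positive, and every state has an action of cost at most $h$ (Appendix~\ref{app:prelim}). Hence the optimal cost-to-go $U_\theta(s)$ lies in $(0,L]$, however large the rewards are.

\para{Human model error.}
The true human $\pi^*$ is any stationary policy, with normalized discounted state distribution $w^*$. We use the weighted policy divergence of \citet{hong},
\[
\dw(\pi^*,\model_\theta)=\E_{s\sim w^*}\,\kl\big(\pi^*(\cdot\mid s)\,\|\,\model_\theta(\cdot\mid s)\big).
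\]
It is the excess log-loss of the model on the human's own behavior.

\para{Goal: the best guarantee from an $\eps$-accurate model.}
To isolate misspecification, we give the learner unlimited data. It sees the MDP, the reward class, $\pi^*$ and $\eps$. It returns a policy $\widehat\pi$, possibly randomized and history dependent. For fixed $\Gamma$ and $\gamma$, the minimax regret is
\[
\MM_R(\eps)=\inf_{\text{learners}}\ \sup\big\{\Reg_{\theta^*}(\widehat\pi):\ \dw(\pi^*,\model_{\theta^*})\le\eps\big\},
\]
where the supremum is over MDPs, reward classes bounded by $R$, true parameters and humans. We will show that it is governed by the following quantity, in which no MDP appears.

\begin{definition}\label{def}
A number $\kappa\ge0$ is \emph{admissible} if there is a concave $f:(0,L)\to(0,\infty)$ such that
\begin{equation}\label{eq:potential}
\gamma\,e^{\kappa\ell(Q)}f(v)\le f\big(c(Q)+\gamma v\big)\qquad\text{for all }Q\in\R^A\text{ and }0<v<L-\Delta(Q)/\gamma .
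\end{equation}
Let $\kappa^*$ be the supremum of the admissible numbers. The \emph{sensitivity exponent} of the model is
\[
\alpha^*=\min\Big\{\frac12,\ \frac{\kappa^*}{1+\kappa^*}\Big\}.
\]
\end{definition}

Here $v$ stands for the expected cost-to-go after an optimal action, and $c(Q)+\gamma v$ for the cost-to-go before it. The restriction on $v$ says that the action can be optimal despite its deficit. Thus $\kappa^*$ measures how quickly optimal behavior can become unlikely under the model, relative to discounting. We always have $0<\kappa^*<\infty$.

\section{The Bad News: Limits on Every Learner}
We first show that $\alpha^*$ cannot be exceeded.

\begin{theorem}\label{thm:lower}
For every model, every $\gamma$ and every $\alpha>\alpha^*$, there are $R<\infty$ and $C>0$ such that
\[
\MM_R(\eps)\ge\eps^{\alpha}/C\qquad\text{for all }\eps\in(0,1].
\]
\end{theorem}

The hard instances have only two candidate rewards, and the model distinguishes them. The human follows the model exactly, except at one state where they confuse two controls. The human rarely reaches this state, so the model error is small. An optimal agent heads for it, and must then guess which control is right. Appendix~\ref{app:example} gives a three-state example, and all proofs are in Appendix~\ref{app:proofs}.

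For some models the situation is worse, because an action can be disastrous without being very surprising.

\begin{theorem}\label{thm:heavy}
Consider a random-utility model with $\E e^{t|\xi_1|}=\infty$ for every $t>0$. Then $\MM_\infty(\eps)=\infty$ for every $\eps>0$.
\end{theorem}

\section{The Good News: A Matching Stability Result}
Let $\Theta_\eps=\{\theta:\dw(\pi^*,\model_\theta)\le\eps\}$ be the set of plausible parameters. We consider two learners. The \emph{plug-in planner} picks any $\widehat\theta\in\Theta_\eps$ and returns a deterministic policy that is optimal for $r_{\widehat\theta}$ from every state. A maximum-likelihood estimate minimizes $\dw(\pi^*,\model_\theta)$, so it is a valid choice and requires no knowledge of $\eps$. The \emph{cautious planner} returns a minimizer of $\sup_{\theta\in\Theta_\eps}W_\theta(\pi)$.

\begin{theorem}\label{thm:upper}
Fix a model, $\gamma$ and $0<\alpha<\alpha^*$. Suppose that either
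\begin{enumerate}
\item[(a)] $R<\infty$, and $\widehat\pi$ is returned by either planner; or
\item[(b)] $R=\infty$, the model is a random-utility model with a log-concave shock density, and $\widehat\pi$ is returned by the cautious planner.
\end{enumerate}
There is a constant $C$, depending only on $\Gamma,\gamma,\alpha$ and $R$, such that in every MDP and for every reward class,
\[
\dw(\pi^*,\model_{\theta^*})\le\eps\le1\quad\Longrightarrow\quad\Reg_{\theta^*}(\widehat\pi)\le C\eps^{\alpha}.
\]
If $\kappa^*>1$, the bound also holds with $\alpha=1/2$.
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $\alpha^*$ is the supremum of the $\alpha$ for which $\MM_R(\eps)=O(\eps^\alpha)$ for every finite $R$. For Gumbel, Gaussian, Laplace and all other log-concave shocks, they give
\[
\MM_\infty(\eps)=\eps^{\alpha^*+o(1)}\qquad\text{as }\eps\to0 .
\]
The log-concavity in (b) concerns a one-dimensional density chosen by the modeler. It does not restrict the human, the rewards or the environment.

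\para{Intuition.}
Coverage of the optimal policy does not have to be assumed, because the model supplies a weak form of it. The optimal policy has cost-to-go at most $L$ from every state, so it cannot keep taking very surprising actions. Inequality~\eqref{eq:potential} shows that its accumulated surprise exceeds $y$ with discounted probability at most about $e^{-\kappa^*y}$. Until then, the model error is amplified by at most about $e^y$. Balancing $e^{-\kappa^*y}$ against $\eps e^y$ gives the exponent.

\subsection{Instantiating the exponent for specific models}
We now solve the problem in Definition~\ref{def}, starting with the standard model.

\begin{corollary}\label{cor:boltzmann}
Every model satisfies $\kappa^*\le\log(1/\gamma)/\log A$, and hence
\[
\alpha^*\le\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log(A/\gamma)}\Big\}.
\]
The Boltzmann models attain equality at every temperature.
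\end{corollary}

The analogue for regret of the linear bound of \citet{hong} would be $\Reg^2=O(\eps)$. For Boltzmann models it holds uniformly over environments when $\gamma A<1$. When $\gamma A>1$, it fails for every model.

For long horizons, the exponent is determined by one-shot choices. Define
\begin{equation}\label{eq:index}
I=\sup\big\{\E\,\ell(Q):\ \E\,c(Q)\le h\big\},
\end{equation}
where the supremum is over random vectors $Q$ with finite support. This is the largest average surprise that can be obtained for the average cost of a tie.

\begin{theorem}\label{thm:unique}
For every model, with the convention $1/\infty=0$,
\[
\lim_{\gamma\to1}\frac{\alpha^*}{1-\gamma}=\frac1I .
\]
Moreover $I\ge\log A$, with equality if and only if the model is a Boltzmann model. In particular, every other model has a strictly smaller exponent than the Boltzmann models for all $\gamma$ sufficiently close to $1$.
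\end{theorem}

In a Boltzmann model, surprise is proportional to cost. In any other model, an environment can alternate between kinds of decisions and make optimal behavior more surprising than uniform play at no extra cost. When the noise has light tails, a few large decisions do this so efficiently that $I=\infty$, and the exponent changes order.

\begin{corollary}\label{cor:light}
Suppose $\Lambda(z)\sim\lambda z^\rho$ as $z\to\infty$, with $\lambda>0$ and $\rho>1$. Then, as $\gamma\to1$,
\[
\alpha^*\sim\frac{K_\rho}{\lambda h^\rho}\,(1-\gamma)^\rho,\qquad\text{where }K_\rho=\min_{0<x<1}\frac{-\log(1-x)}{x^\rho}.
\]
For standard Gaussian shocks, $\rho=2$, $\lambda=(A-1)/(2A)$ and $K_2\approx2.455$.
\end{corollary}

Table~\ref{tab} collects the consequences. Tails heavier than exponential lose stability when rewards are unbounded, and lighter tails lose in the exponent.

\begin{table}[h]
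\centering
\begin{tabular}{lll}
\toprule
Shock density & $\alpha^*$ as $\gamma\to1$ & Without a reward bound\\
\midrule
$\propto e^{-|x|^\rho}$, $0<\rho<1$ & $\sim(1-\gamma)/I$, with $\log A<I<\infty$ & infinite regret\\
Laplace & $\sim(1-\gamma)/I$, with $\log A<I<\infty$ & same exponent\\
Gumbel (Boltzmann) & $\sim(1-\gamma)/\log A$ & same exponent\\
$\propto e^{-|x|^\rho}$, $\rho>1$ (probit: $\rho=2$) & $\Theta((1-\gamma)^\rho)$ & same exponent\\
\bottomrule
\end{tabular}
\caption{Sensitivity exponents of random-utility models. Larger is more robust.}
\label{tab}
\end{table}

\section{Discussion}
\noindent\textbf{Summary.}
We determined the exponent at which the accuracy of a noisy-rational human model converts into a guarantee on regret. With bounded rewards the exponent is always positive, so the optimism of \citet{hong} survives the removal of their assumptions. It is also at most of order $1-\gamma$, so average predictive accuracy is a weak certificate on long tasks. Among the models we study, Boltzmann rationality alone achieves the best rate as the horizon grows. Replacing it by a model that predicts people somewhat better can therefore worsen the worst-case guarantee.

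\para{Limitations and future work.}
Our results concern finite action sets, unlimited data and regret in the demonstration environment. They are worst-case over MDPs, and a particular task can be much more stable. We determine exponents but not constants, and we report no experiments. The true human may have any bias consistent with the error budget, but the \emph{model} uses the correct dynamics and discount, and anticipates its own noise. Theorem~\ref{thm:unique} is a statement about this class. It does not cover models that add noise to the optimal Q-values \citep{ramachandran}, in which an optimal action always has probability at least $1/A$. Extending the classification to models with built-in biases, and to transfer between environments, remains open.

\appendix

\section{Example Where a Tiny Model Error Is Costly}\label{app:example}
We first describe some building blocks, using the elementary facts in Appendix~\ref{app:prelim}. To \emph{assign} a vector $Q$ to a state $s$ means to set $r(s,\cdot)=Q-\Gamma(Q)\one$. If every state is assigned a vector, then $V\equiv0$ solves \eqref{eq:bellman} for any dynamics. The model then plays $\nabla\Gamma(Q)$ at $s$, and the costs there are $\Gamma(Q)-Q_a$. We use three kinds of absorbing states.
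\begin{itemize}
\item The \emph{sink} is assigned $0$. Its optimal cost-to-go is $L$.
\item A \emph{room} with label $u\in(0,L)$ is assigned $ze_1$, where $z>0$ solves $c(ze_1)=u/H$. Its optimal cost-to-go is $u$.
\item The \emph{door} is assigned $z_0e_\theta$ under parameter $\theta\in\{1,2\}$, where $c(z_0e_1)=h/2$. Its optimal cost-to-go is $L/2$ under both parameters. Since $c(ze_1)\ge h-z$, we have $z_0\ge h/2$.
\end{itemize}
Let $k_0=\kl(\nabla\Gamma(z_0e_1)\|\nabla\Gamma(z_0e_2))$, which depends only on the model.

Now let $\gamma\ge3/4$ and assign $-(L/4)e_1$ to the start state. Action $1$ leads to the door, and the other actions lead to the sink. The human is $\pi^*=\model_1$. The model error is $0$ if $\theta^*=1$, and at most $k_0e^{-\Lambda(L/4)}$ if $\theta^*=2$. Going to the sink has regret $\gamma L/2-L/4\ge L/8$ under both parameters. After going to the door, the two regrets sum to at least $\gamma Hz_0\ge3L/8$. Hence
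\[
\MM_\infty\big(k_0e^{-\Lambda(L/4)}\big)\ge L/8 .
\]
For the probit model, an error of $e^{-\Omega(H^2)}$ can thus force regret proportional to $H$.

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}\label{app:prelim}
\noindent\textbf{Consequences of Assumption~\ref{ass}.}
The gradient $\nabla\Gamma$ is a positive probability vector, so \eqref{eq:bellman} is a contraction and $\ell>0$. The cost $c$ is strictly decreasing in $Q_1$ and has infimum $0$, so it is positive. By symmetry and monotonicity, $\max_aQ_a<\Gamma(Q)\le\max_aQ_a+h$. Raising the other coordinates lowers $\partial_1\Gamma$. Therefore $\Lambda$ is increasing, and
\begin{equation}\label{eq:basic}
\Delta(Q)<c(Q)\le\Delta(Q)+h,\qquad \ell(Q)\le\Lambda(\Delta(Q)).
\end{equation}
The cheapest action has cost $c(Q)-\Delta(Q)\le h$. For any $Q$ we have $c(ze_1)\le c(Q)$ once $z\ge Q_1-\min_aQ_a$. So $c(ze_1)$ decreases continuously from $h$ to $0$ on $[0,\infty)$. By (iii), $\ell(ze_2)\to\infty$ as $z\to\infty$.

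We also use the telescoping identity
\begin{equation}\label{eq:gap}
\Reg_\theta(\pi)=\E_\pi\sum_t\gamma^t g_\theta(s_t,a_t),\qquad g_\theta=c_\theta+\gamma PU_\theta-U_\theta\ge0 .
\end{equation}

\para{Random-utility models satisfy Assumption~\ref{ass}.}
If the shocks have density $\varphi$ and distribution function $F$, then
\begin{equation}\label{eq:rum}
\partial_b\Gamma(Q)=\int\varphi(x-Q_b)\prod_{k\ne b}F(x-Q_k)\,dx ,
\end{equation}
which gives (i) and (ii). Also $c(Q)=\E\max_b(Q_b-Q_1+\xi_b-\xi_1)$. This tends to $0$ exactly when $\max_{b\ne1}(Q_b-Q_1)\to-\infty$, which gives (iii).

\para{Potentials may be taken nondecreasing.}
By \eqref{eq:basic}, the argument $c(Q)+\gamma v$ in \eqref{eq:potential} lies in $(0,L)$. A positive concave function on $(0,L)$ is bounded. Its running supremum $u\mapsto\sup_{u'\le u}f(u')$ is concave and nondecreasing. It still satisfies \eqref{eq:potential}, because the allowed range of $v$ is closed under decreasing $v$. We may therefore take $f$ nondecreasing and extend it continuously to $L$. Then $f(L)>0$, and \eqref{eq:potential} holds for $0<v\le L-\Delta(Q)/\gamma$.

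Taking $Q=0$ and $v=L$ shows that every admissible $\kappa$ satisfies $\gamma A^\kappa\le1$. Taking $f\equiv1$ shows that $\log(1/\gamma)/\Lambda(L)$ is admissible. Hence
\begin{equation}\label{eq:range}
0<\kappa^*\le\log(1/\gamma)/\log A .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
In each construction $\Theta=\{1,2\}$ and $\pi^*=\model_1$. If $\dw(\model_1,\model_2)\le\eps$, then both values of $\theta^*$ are allowed and give the learner the same input. Therefore
\begin{equation}\label{eq:twopoint}
\MM_R(\eps)\ge\tfrac12\inf_\pi\big(\Reg_1(\pi)+\Reg_2(\pi)\big).
\end{equation}
Since $\MM_R$ is nondecreasing, it suffices to treat small $\eps$.

First take one absorbing state with reward vector $\delta e_\theta$. The divergence is $O(\delta^2)$, because $\nabla\Gamma$ is positive and $C^1$. The two regrets sum to at least $H\delta$. So $\MM_1(\eps)=\Omega(\sqrt\eps)$, which settles the case $\alpha^*=1/2$. It remains to prove, for each $\kappa>\kappa^*$, a lower bound of order $\eps^{\kappa/(1+\kappa)}$.

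\para{Step 1: a finite tree with a large score.}
Define finite trees, each with a label $u\in(0,L)$ and a score, by three rules.
\begin{itemize}
\item A \emph{leaf} may have any label $u$. Its score is $\min\{u,L-u\}$.
\item A \emph{chance node} is a probability distribution on finitely many trees. Its label and score are the averages of theirs.
\item A \emph{decision node} consists of a vector $Q$ and one tree with label $v<L-\Delta(Q)/\gamma$. Its label is $c(Q)+\gamma v$. Its score is $\gamma e^{\kappa\ell(Q)}$ times the score of that tree.
\end{itemize}
Let $f(u)\in(0,\infty]$ be the supremum of the scores of trees with label $u$. The second rule makes $f$ concave, and the third gives \eqref{eq:potential}. Mixing the labels $u$ and $L-u$ shows that $f(u)\le2f(L/2)$. So if $f(L/2)$ were finite, $\kappa$ would be admissible. Hence $f(L/2)=\infty$. Fix a tree with label $L/2$ and score at least $2L$.

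For a leaf $j$, let $u_j$ be its label and $p_j$ the product of the chance probabilities above it. Let $d_j$ be the number of decision nodes above it and $S_j$ the sum of their surprises. Put
\[
b_j=\frac{\min\{u_j,L-u_j\}}{L}\ \text{ if }d_j\ge1,\qquad b_j=0\ \text{ if }d_j=0,\qquad \nu_j=p_j\gamma^{d_j}b_j .
\]
Leaves with $d_j=0$ contribute at most $L/2$ to the score, so
\begin{equation}\label{eq:supercritical}
\textstyle\sum_j\nu_je^{\kappa S_j}\ge1 .
\end{equation}

\para{Step 2: the MDP.}
Fix $y>0$. Each decision node becomes a state and is assigned its vector $Q$, as in Appendix~\ref{app:example}. Action $1$ moves down the tree, and all other actions lead to the sink. Chance nodes and leaves take no time: they are merged into the transition probabilities and the initial distribution.

At leaf $j$, the process \emph{restarts} with probability $b_j$. Otherwise it enters a room with label $(u_j-b_jL/2)/(1-b_j)$, which lies in $(0,L)$. A restart enters a fresh copy of the tree if the total surprise along the path so far is less than $y$. Otherwise it enters the door. Since $S_j>0$ whenever $b_j>0$, the MDP is finite. Its rewards come from a finite list that does not depend on $y$, so they are bounded by some fixed $R$.

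Both the tree and the door have label $L/2$, so the expected label after leaf $j$ is $u_j$. At a decision node, action $1$ has cost plus discounted expected next label equal to the node's label $c(Q)+\gamma v$. For any other action this quantity is at least $c(Q)-\Delta(Q)+\gamma L$, which is strictly larger. Thus the labels solve the optimality equation, and they equal $U_1=U_2$. There is consequently a constant $g>0$, independent of $y$, such that $g_1+g_2\ge g$ for every action other than $1$ at a decision node, and for every action at the door.

\para{Step 3: regret and divergence.}
Let $T$ be the time at which the policy that always plays $1$ reaches the door. Let $Z(y)=\E\gamma^T$, with $\gamma^\infty=0$, and set $Z(y)=1$ for $y\le0$. Then $Z(y)=\sum_j\nu_jZ(y-S_j)$ for $y>0$. With $\bar S=\max_jS_j$, induction and \eqref{eq:supercritical} give
\[
Z(y)\ge Z_0(y):=e^{-\kappa(y+\bar S)}\qquad\text{for all }y\ge-\bar S .
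\]
Move some initial probability to the sink, so that $\E\gamma^T=Z_0(y)$ exactly.

Draw all chance outcomes in advance. On the event $T<\infty$, any policy either deviates from action $1$ before time $T$ or acts at the door at time $T$. By \eqref{eq:gap}, its two regrets sum to at least $gZ_0(y)$. The policies $\model_1$ and $\model_2$ differ only at the door, and every path to the door has total surprise at least $y$. Hence $\dw(\model_1,\model_2)\le k_0e^{-y}Z_0(y)\le k_0e^{-(1+\kappa)y}$. Choose $y$ so that the last expression equals $\eps$, and apply \eqref{eq:twopoint}. \qed

\subsection{Proof of Theorem~\ref{thm:heavy}}
Let $\lambda(z)=\ell(ze_2)$, which tends to infinity. By symmetry among the trailing actions, $e^{-\lambda(z)}\ge\Prob(\xi_1-\xi_2>z)/(A-1)$. The symmetric variable $\xi_1-\xi_2$ has no exponential moment, so $\liminf_{z\to\infty}\lambda(z)/z=0$.

Take two absorbing states. The first has initial probability $\eps/\lambda(z)$ and reward vector $ze_\theta$. The second has zero reward. Every action at the first state has surprise at most $\lambda(z)$, so $\dw(\model_1,\model_2)\le\eps$. The two regrets of any policy sum to at least $Hz\eps/\lambda(z)$, which is unbounded in $z$. Apply \eqref{eq:twopoint}. \qed

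\subsection{Proof of Theorem~\ref{thm:upper}}
Below, $C$ and $\omega$ denote positive constants that depend only on $\Gamma,\gamma,R$ and the exponent $\kappa$. The value of $C$ may change between lines. The first lemma bounds the surprise of optimal behavior.

\begin{lemma}\label{lem:moment}
Let $0<\kappa<\kappa^*$. Let $\sigma$ be a deterministic policy that is optimal for $r_\theta$ from every state, and let $S_t=-\sum_{i<t}\log\model_\theta(a_i\mid s_i)$. Then $\sum_{t\ge0}\gamma^t\,\E_\sigma e^{\kappa S_t}\le C$.
\end{lemma}

\begin{proof}
Choose an admissible $\kappa'>\kappa$ with a nondecreasing potential $f$ on $(0,L]$, and put $Y_t=\gamma^te^{\kappa'S_t}$. Fix a state $s$, and permute the actions so that $\sigma(s)=1$. Let $Q=Q_\theta(s,\cdot)$ and $v=(PU_\theta)(s,1)>0$. Comparing action $1$ with the cheapest action gives
\[
U_\theta(s)=c(Q)+\gamma v\le c(Q)-\Delta(Q)+\gamma L ,
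\]
so $v\le L-\Delta(Q)/\gamma$. By Jensen's inequality and \eqref{eq:potential}, $Y_tf(U_\theta(s_t))$ is a supermartingale. Its expectation is at most $f(L)$.

By Assumption~\ref{ass}(iii), there is $u_0\in(0,L)$ such that $c(Q)<u_0$ implies $\gamma e^{\kappa'\ell(Q)}\le1$. So $Y_{t+1}\le Y_t$ when $U_\theta(s_t)<u_0$. Otherwise, \eqref{eq:basic} gives $Y_{t+1}\le e^{\kappa'\Lambda(L)}Y_tf(U_\theta(s_t))/f(u_0)$. Hence $\E Y_{t+1}\le\E Y_t+C$, and $\E Y_t\le1+Ct$. By Jensen's inequality again,
\[
\gamma^t\,\E e^{\kappa S_t}\le\gamma^{t(1-\kappa/\kappa')}(1+Ct)^{\kappa/\kappa'},
\]
which is summable.
\end{proof}

The second lemma recovers costs from choice probabilities.

\begin{lemma}\label{lem:inversion}
In either case of Theorem~\ref{thm:upper}, the following hold for all $\theta,\theta',s,a$.
\begin{enumerate}
\item[(i)] $c_\theta(s,a)\le C\big(1-\log\model_\theta(a\mid s)\big)$.
\item[(ii)] If $c_\theta(s,a)\le L$, then $\omega\min\{1,\,c_{\theta'}(s,a)-c_\theta(s,a)\}\le\mathrm{TV}\big(\model_\theta(\cdot\mid s),\model_{\theta'}(\cdot\mid s)\big)$.
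\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $R<\infty$, all Q-values are bounded by $RH+L$, so the costs are bounded. A log-concave density has exponentially decaying tails. So in case (b), an action with deficit $\Delta$ has probability at most $\Prob(\xi_1-\xi_2\ge\Delta)\le Ce^{-\Delta/C}$ when $\Delta>0$. Its cost is at most $\Delta+h$.

(ii) Let $Q=Q_\theta(s,\cdot)$, and let $Q'$ be $Q_{\theta'}(s,\cdot)$ shifted by a constant so that $Q'_a=Q_a$. The cost difference is $d=\Gamma(Q')-\Gamma(Q)$, and we may assume $d>0$. Let $D=(Q'-Q)_+$, let $B$ be its support, and let $Q^t=Q+tD$ for $t\in[0,1]$. Then $a\notin B$ and $\Gamma(Q^1)\ge\Gamma(Q)+d$. We claim that
\begin{equation}\label{eq:hazard}
-\partial_a\partial_b\Gamma(Q^t)\ge\omega\,\partial_b\Gamma(Q^t)\qquad\text{for }b\ne a,\text{ whenever }\Gamma(Q^t)-Q_a\le L+1 .
\end{equation}
Given the claim, put $\pi_B=\sum_{b\in B}\partial_b\Gamma=1-\sum_{k\notin B}\partial_k\Gamma$. Then
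\[
\frac{d}{dt}\pi_B(Q^t)=\sum_{k\notin B}\sum_{b\in B}-\partial_k\partial_b\Gamma(Q^t)\,D_b .
\]
This is always nonnegative. Keeping only $k=a$, it is at least $\omega\frac{d}{dt}\Gamma(Q^t)$ until $\Gamma$ has increased by $1$. So $\pi_B(Q^1)-\pi_B(Q)\ge\omega\min\{1,d\}$. Passing from $Q^1$ to $Q'$ lowers only coordinates outside $B$, which does not decrease $\pi_B$. This proves (ii).

It remains to prove \eqref{eq:hazard}. If $R<\infty$, the vectors $Q^t$ lie in a fixed compact set, and the claim follows from Assumption~\ref{ass}(ii) and continuity. In case (b), let $X$ have density proportional to the integrand of \eqref{eq:rum} at $Q^t$. Differentiating \eqref{eq:rum} gives
\[
-\partial_a\partial_b\Gamma(Q^t)/\partial_b\Gamma(Q^t)=\E\,(\varphi/F)(X-Q_a).
\]
Let $M=\max_kQ^t_k\le Q_a+L+1$. The variable $M+\max_k\xi_k$ has density proportional to $\varphi(x-M)F(x-M)^{A-1}$. Both $\varphi$ and $F$ are log-concave, so the ratio of this density to that of $X$ is nondecreasing. Hence $M+\max_k\xi_k$ stochastically dominates $X$. Since $\varphi/F$ is nonincreasing, \eqref{eq:hazard} holds with $\omega=\E\,(\varphi/F)(L+1+\max_k\xi_k)>0$.
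\end{proof}

We now prove the theorem. Fix $\kappa\in(0,1]$ with $\kappa<\kappa^*$. It suffices to bound the regret by $C\eta$, where $\eta=\eps^{\kappa/(1+\kappa)}$. Define $y\ge0$ by $e^y=\eps^{-1/(1+\kappa)}$, so that
\begin{equation}\label{eq:balance}
e^{-\kappa y}=\eps e^y=\big(\eps e^{(1-\kappa)y}\big)^{1/2}=\eta .
\end{equation}

\para{Step 1: a comparison policy.}
Fix $\theta\in\Theta_\eps$, and let $\sigma$ and $S_t$ be as in Lemma~\ref{lem:moment}. Along a trajectory of $\sigma$, put $m_t=\prod_{i<t}\pi^*(a_i\mid s_i)$ and
\[
\tau_1=\min\{t:S_{t+1}>y\},\qquad \tau_2=\min\{t:m_{t+1}<e^{-S_{t+1}}/2\},\qquad \tau=\min\{\tau_1,\tau_2\}.
\]
Since $\sigma$ is deterministic, the event $\tau=t$ is known on arrival at $s_t$. Let $\pi^\circ$ follow $\sigma$ before time $\tau$, and follow $\pi^*$ from time $\tau$ on. By construction,
\begin{equation}\label{eq:m}
m_t\ge e^{-S_t}/2\ge e^{-y}/2\qquad\text{for all }t\le\tau .
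\end{equation}
A history up to $s_t$ that follows $\sigma$ has probability under $\pi^*$ equal to $m_t$ times its probability under $\sigma$. We call this the change of measure.

\para{Step 2: the switch is rare.}
By Lemma~\ref{lem:moment}, $\E_\sigma\gamma^{\tau_1}\le e^{-\kappa y}\sum_t\gamma^t\E_\sigma e^{\kappa S_{t+1}}\le C\eta$.

For $\tau_2$, terminate trajectories with probability $1-\gamma$ after each action. By the chain rule, the KL divergence between the resulting laws under $\pi^*$ and $\model_\theta$ is $H\dw(\pi^*,\model_\theta)\le H\eps$. Consider the event that, for some $t$, the trajectory contains actions $a_0,\dots,a_t$, all of them agree with $\sigma$, and $\tau_2=t<\tau_1$. Its probabilities under $\pi^*$ and $\model_\theta$ are
\[
p=\E_\sigma[\gamma^{\tau_2}m_{\tau_2+1};\,\tau_2<\tau_1],\qquad q=\E_\sigma[\gamma^{\tau_2}e^{-S_{\tau_2+1}};\,\tau_2<\tau_1],
\]
and $p\le q/2$. The KL divergence dominates the squared Hellinger distance, so $H\eps\ge(\sqrt q-\sqrt p)^2\ge q/12$. Also $q\ge e^{-y}\E_\sigma[\gamma^{\tau_2};\tau_2<\tau_1]$. With \eqref{eq:balance}, we conclude that
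\begin{equation}\label{eq:switch}
\E_\sigma\gamma^\tau\le C\eta .
\end{equation}

\para{Step 3: the cost before the switch.}
Let $\theta'\in\Theta_\eps$ be arbitrary, and define
\[
k(s)=\kl\big(\pi^*(\cdot\mid s)\|\model_\theta(\cdot\mid s)\big)+\kl\big(\pi^*(\cdot\mid s)\|\model_{\theta'}(\cdot\mid s)\big).
\]
By the change of measure,
\begin{equation}\label{eq:budget}
\E_\sigma\sum_t\gamma^tm_tk(s_t)\le\E_{\pi^*}\sum_t\gamma^tk(s_t)\le2H\eps .
\end{equation}
Cross-entropy is entropy plus KL divergence, so
\begin{equation}\label{eq:cross}
-\textstyle\sum_b\pi^*(b\mid s)\log\model_{\theta'}(b\mid s)\le\log A+k(s).
\end{equation}
Fix $t<\tau$ and let $d_t=c_{\theta'}(s_t,a_t)-c_\theta(s_t,a_t)$. We have $c_\theta(s_t,a_t)\le U_\theta(s_t)\le L$. So Lemma~\ref{lem:inversion}(ii) and Pinsker's inequality give $\omega\min\{1,d_t\}\le\sqrt{k(s_t)}$. If $d_t>1$, then $k(s_t)\ge\omega^2$, and Lemma~\ref{lem:inversion}(i) with \eqref{eq:cross} gives
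\[
d_t\le Ck(s_t)/\pi^*(a_t\mid s_t)=Ck(s_t)\,m_t/m_{t+1}.
\]
In both cases, \eqref{eq:m} yields $d_t\le C\sqrt{k(s_t)}+Ce^ym_tk(s_t)$.

By \eqref{eq:m} and Lemma~\ref{lem:moment},
\[
\E_\sigma\sum_{t<\tau}\gamma^t/m_t\le2e^{(1-\kappa)y}\sum_t\gamma^t\E_\sigma e^{\kappa S_t}\le Ce^{(1-\kappa)y}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:budget} now give
\begin{equation}\label{eq:before}
\E_\sigma\sum_{t<\tau}\gamma^td_t\le C\big(\eps e^{(1-\kappa)y}\big)^{1/2}+C\eps e^y\le C\eta .
\end{equation}

\para{Step 4: the cost after the switch.}
Let $\bar k(s)=\E_{\pi^*}[\sum_t\gamma^tk(s_t)\mid s_0=s]$. By Lemma~\ref{lem:inversion}(i) and \eqref{eq:cross}, the cost-to-go of $\pi^*$ from $s$ under $\theta'$ is at most $C+C\bar k(s)$. The events ``the history follows $\sigma$ up to $s_t$, and $\tau=t$'' are disjoint for different $t$. Hence \eqref{eq:m}, the change of measure and the Markov property give
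\[
\E_\sigma[\gamma^\tau\bar k(s_\tau)]\le2e^y\,\E_\sigma[\gamma^\tau m_\tau\bar k(s_\tau)]\le2e^y\,\E_{\pi^*}\sum_t\gamma^tk(s_t)\le C\eta .
\]
Combining this with \eqref{eq:switch}, \eqref{eq:before} and the positivity of costs, we obtain
\begin{equation}\label{eq:key}
W_{\theta'}(\pi^\circ)\le W_\theta(\sigma)+C\eta\qquad\text{for every }\theta'\in\Theta_\eps .
\end{equation}
The policy $\pi^\circ$ does not depend on $\theta'$.

\para{Step 5: the two planners.}
The objective of the cautious planner is a lower semicontinuous function of the occupancy measure. Occupancy measures of arbitrary policies form a compact polytope, so a minimizer $\widehat\pi$ exists. Taking $\theta=\theta^*$ in \eqref{eq:key},
\[
W_{\theta^*}(\widehat\pi)\le\sup_{\theta'\in\Theta_\eps}W_{\theta'}(\pi^\circ)\le\min_\pi W_{\theta^*}(\pi)+C\eta .
\]
By \eqref{eq:shaping}, this is the claim.

If $R<\infty$, costs are bounded, so \eqref{eq:switch} lets us replace $\pi^\circ$ by $\sigma$ in \eqref{eq:key}. Let $\widehat\sigma$ and $\sigma^*$ be optimal for $\widehat\theta$ and $\theta^*$. Applying the resulting inequality once in each direction gives
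\[
W_{\theta^*}(\widehat\sigma)\le W_{\widehat\theta}(\widehat\sigma)+C\eta\le W_{\widehat\theta}(\sigma^*)+C\eta\le W_{\theta^*}(\sigma^*)+2C\eta ,
\]
which is the claim for the plug-in planner. \qed

\subsection{Proof of Corollary~\ref{cor:boltzmann}}
The upper bound is \eqref{eq:range}. For a Boltzmann model, $\ell=\beta c$ and $\beta h=\log A$. Take $f(u)=u$ and write $u=c(Q)+\gamma v$. The slope of a chord of the logarithm decreases in both endpoints. Since $\gamma v\le\gamma L$ and $u\le L$,
\[
\frac{\log u-\log(\gamma v)}{c(Q)}\ge\frac{\log L-\log(\gamma L)}{h}=\beta\,\frac{\log(1/\gamma)}{\log A}.
\]
This is \eqref{eq:potential} with $\kappa=\log(1/\gamma)/\log A$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
By \eqref{eq:range}, $\alpha^*/\kappa^*\to1$ as $\gamma\to1$, so we may work with $\kappa^*$.

\para{Upper bound on $\kappa^*$.}
Fix $0<I'<I$, and take a law in \eqref{eq:index} with mean surprise above $I'$. Mix in a small mass on a vector with cost below $h$, and round the weights to rationals. This gives a list $Q^1,\dots,Q^n$ with average cost $\bar c<h$ and average surprise above $I'$. Extend it periodically and set $u_i=\sum_{j\ge0}\gamma^jc(Q^{i+j})$.

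Then $u_i=c(Q^i)+\gamma u_{i+1}$, and $u_i/H\to\bar c$ as $\gamma\to1$. So $0<u_{i+1}<L-\Delta(Q^i)/\gamma$ for all $i$ once $\gamma$ is close to $1$. Multiplying \eqref{eq:potential} around one period cancels $f$ and leaves $\gamma e^{\kappa I'}\le1$. Hence $\limsup H\kappa^*\le1/I$.

\para{Lower bound on $\kappa^*$.}
Suppose $I<\infty$. The function $x\mapsto\sup\{\E\ell(Q):\E c(Q)\le x\}$ is nonnegative and concave on $(0,\infty)$. It is finite at $h$, hence everywhere. A supergradient $\beta$ at $h$ gives
\begin{equation}\label{eq:tangent}
\ell(Q)\le I+\beta\,(c(Q)-h)\qquad\text{for all }Q .
\end{equation}
We have $\beta>0$ because $\ell$ is unbounded. We have $b:=I/\beta-h\ge0$ because $\ell>0$ and $\inf c=0$.

For any $b\ge0$, the potential $f(u)=u+Hb$ satisfies $f(c+\gamma v)-\gamma f(v)=c+b$ and $f\le H(h+b)$. So on the range of \eqref{eq:potential},
\begin{equation}\label{eq:affine}
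\log\frac{f(c(Q)+\gamma v)}{\gamma f(v)}\ge-\log\Big(1-\frac{c(Q)+b}{H(h+b)}\Big)\ge\frac{c(Q)+b}{H(h+b)} .
\end{equation}
With our choice of $b$, \eqref{eq:tangent} shows that the right side is at least $\ell(Q)/(HI)$. Thus $\kappa^*\ge1/(HI)$ for every $\gamma$, and the limit follows.

\para{The equality case.}
Taking $Q=0$ in \eqref{eq:index} gives $I\ge\log A$. For a Boltzmann model, $\ell=\beta c$ gives $I=\beta h=\log A$.

Conversely, suppose $I=\log A$. By symmetry, \eqref{eq:tangent} says that
\[
\partial_a\Gamma(Q)\ge\frac1A\,e^{-\beta(\Gamma(Q)-Q_a-h)}\qquad\text{for all $a$ and $Q$}.
\]
Equivalently, the function
\[
G(Q)=e^{\beta(\Gamma(Q)-h)}-\frac1A\sum_ae^{\beta Q_a}
\]
is nondecreasing in every coordinate. It vanishes at $t\one$ for every $t$, because $\Gamma(t\one)=h+t$. Every $Q$ lies coordinatewise between $(\min_aQ_a)\one$ and $(\max_aQ_a)\one$, so $G\equiv0$. Thus $\Gamma(Q)$ equals $\beta^{-1}\log\sum_ae^{\beta Q_a}$ plus a constant. The constant is zero because $\inf c=0$. \qed

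\subsection{Proof of Corollary~\ref{cor:light}}
\noindent\textbf{Upper bound.}
Let $h\le z<\gamma L-h$, $Q=-ze_1$ and $v=L-c(Q)/\gamma$. By \eqref{eq:basic}, $0<v<L-z/\gamma$ and $v\le\gamma L=c(Q)+\gamma v$. A positive concave $f$ satisfies $f(v)\ge vf(\gamma L)/(\gamma L)$. So \eqref{eq:potential} forces $e^{\kappa\Lambda(z)}\le L/v$, and therefore
\begin{equation}\label{eq:jump}
\kappa^*\le\frac{-\log\big(1-(z+h)/(\gamma L)\big)}{\Lambda(z)} .
\end{equation}
Take $z=xL$, where $x$ attains $K_\rho$. This gives $\limsup_{\gamma\to1}\lambda L^\rho\kappa^*\le K_\rho$.

\para{Lower bound.}
Fix $\delta>0$. By \eqref{eq:basic}, $\ell(Q)\le(1+\delta)\lambda c(Q)^\rho+C_\delta$, with $C_\delta$ independent of $\gamma$. Use the first inequality of \eqref{eq:affine} with $b=\delta h$, and write
\[
x=\frac{c(Q)}{(1+\delta)L},\qquad x'=\frac{\delta}{(1+\delta)H}.
\]
The left side of \eqref{eq:affine} is then at least $-\log(1-x-x')\ge K_\rho x^\rho+x'$. Hence $\kappa=K_\rho/\big((1+\delta)^{1+\rho}\lambda L^\rho\big)$ is admissible as soon as $\kappa C_\delta\le x'$. This holds for large $H$ because $\rho>1$. Letting $\delta\to0$ completes the proof of the asymptotic formula.

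\para{The examples.}
For a shock density proportional to $e^{-a|x|^\rho}$ with $\rho>1$, Laplace's method gives $\Lambda(z)\sim\lambda z^\rho$ with
\[
\lambda=a\min\Big\{\sum_k|x_k|^\rho:\ x_1-x_k\ge1\text{ for all }k\ge2\Big\}.
\]
For standard Gaussian shocks this equals $(A-1)/(2A)$. \qed

\medskip
For the rows of Table~\ref{tab} with $\rho\le1$, we have $e^{-\Lambda(z)}\ge2^{1-A}\,\Prob(\xi_1>z)$. So $\ell\le C(1+c)$ and $I<\infty$. These models are not Boltzmann models, since $\xi_1-\xi_2$ is not logistic. The probit figure in the introduction follows from \eqref{eq:jump} with $A=2$, $h=\pi^{-1/2}$, $z=400$ and $\Lambda(z)\ge z^2/4$.

\end{document}
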